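\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\adeg}{\widetilde{\deg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}

\title{Approximate degree and the communication complexity\\ of functions of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

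\begin{document}
\maketitle

\begin{abstract}
Let Alice and Bob hold $n\times n$ symmetric matrices $A$ and $B$ of norm at most $1/2$, let $f:[-1,1]\to[-1,1]$ be continuous, and let $b$ be a public unit vector. We study the communication needed to compute $f(A+B)b$ to Euclidean error $\varepsilon$. If $D$ is the approximate degree of $f$ at error $\varepsilon/2$, then $O(nD\log(D/\varepsilon))$ bits suffice. Assume that $D$ is at most a small constant times $(\varepsilon^2n)^{1/4}$, and let $d$ be the approximate degree at error $24\varepsilon\log_2(2D)$. We prove that every classical randomised protocol needs $\Omega(nd/\log^2n)$ bits once $d$ exceeds a constant times $\log n$, and that a protocol with at most $d/2-2$ messages needs $\Omega(\varepsilon^2n^2/D^3)$ bits. Nothing is assumed about the content of the messages. In particular, solving a positive definite linear system of condition number $\kappa$ to relative error $1/100$ costs $\widetilde\Theta(n\sqrt\kappa)$ bits for $\log^2n\lesssim\kappa\lesssim\sqrt n$. We also obtain a multi-pass streaming lower bound for least squares.

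For a single entry of $f(A+B)$ and $\varepsilon\gtrsim n^{-1/2}$, we prove the bound $\Omega(nd/\log^2n)$ with $d\gtrsim\log n$ now the approximate degree at error $O(D^4\varepsilon)$. In contrast, $O(D\varepsilon^{-1}\log n)$ qubits suffice for an entry. The proofs use a tridiagonal matrix in a basis known to neither player, transportation inequalities on the orthogonal group, and Hankel matrices.
\end{abstract}

\section{Introduction}

In two-party communication complexity, an input is divided between Alice and Bob, and one counts only the bits they exchange. Local computation is free, and a message may be any function of the sender's data and of the conversation so far. Lower bounds in this model are therefore very robust. They apply to query algorithms whose queries the players can simulate, to distributed algorithms with arbitrary compression or preconditioning, and to streaming algorithms.

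The standard way to apply a function $f$ to a large matrix is to replace $f$ by a polynomial. Classically this leads to Chebyshev iteration and the Lanczos and conjugate gradient methods. Quantumly it leads to quantum singular value transformation (QSVT) \cite{GSLW}. Montanaro and Shao \cite{MS} proved that, given sparse query access, the degree of this polynomial is a real obstacle for every continuous $f$. To do so they converted a dual polynomial for $f$ into a tridiagonal matrix, and used that matrix as the clock of a hard computation.

Here we ask whether the degree remains an obstacle when there is no oracle, and the matrix is simply a sum $A+B$ of two privately held terms. A polynomial of degree $d$ can then be applied by exchanging $O(d)$ vectors, which costs about $nd$ bits. We show that, for degrees up to a fixed power of $n$, both factors are necessary at the same time. We need the following notions.

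\begin{defn}[Approximate degree]
For a continuous $f:[-1,1]\to[-1,1]$ and $\eta>0$, let $\adeg_\eta(f)$ be the least degree of a real polynomial $p$ with $\max_{|x|\le1}|f(x)-p(x)|\le\eta$.
\end{defn}

\begin{defn}[Protocols]
Protocols are classical unless stated otherwise. They may use public randomness, and must succeed with probability at least $2/3$ on every input. Inputs are real numbers and all maps are measurable. The cost is the worst-case number of bits sent. A message is a maximal run of bits sent by one player. Bob produces the output and does not have to transmit it.
\end{defn}

\begin{prob}\label{prob}
Fix a continuous $f:[-1,1]\to[-1,1]$ and $\varepsilon\in(0,1/2]$. Alice holds $A$ and Bob holds $B$, both real symmetric $n\times n$ matrices with $\|A\|,\|B\|\le1/2$.
\begin{itemize}
\item \emph{Vector problem:} given a public unit vector $b$, output $v$ with $\|v-f(A+B)b\|\le\varepsilon$.
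\item \emph{Entry problem:} given public indices $i,j$, output $f(A+B)_{ij}\pm\varepsilon$.
\end{itemize}
How much communication do these tasks require?
\end{prob}

The entry problem is the two-party form of the problem of \cite{MS}. Throughout, we put
\[
D:=\adeg_{\varepsilon/2}(f)
\]
and assume $D\ge1$. The symbols $c_0,c_1,c_2$ denote sufficiently large absolute constants, and $c$ denotes an absolute constant that may change between occurrences. Our main result concerns the vector problem.

\begin{thm}[Lower bound for vectors]\label{thm:vector}
Assume $D^4\le\varepsilon^2n/c_0$. Let $d=\adeg_\eta(f)$, where $\eta=24\varepsilon\log_2(2D)$.
\begin{enumerate}
\item[(i)] If $d\ge c_0\log n$, every protocol for the vector problem has cost $\Omega(nd/\log^2n)$.
\item[(ii)] Every protocol for the vector problem with at most $d/2-2$ messages has cost $\Omega(\varepsilon^2n^2/D^3)$.
\end{enumerate}
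\end{thm}

This should be compared with the following routine upper bounds.

\begin{prop}[Upper bounds]\label{prop:upper}
Both problems have deterministic protocols with $2D$ messages and cost $O(nD\log(D/\varepsilon))$. The entry problem has a quantum protocol that sends $O(D\varepsilon^{-1}\log n)$ qubits.
\end{prop}

Thus, in the range of Theorem \ref{thm:vector}(i), the complexity of the vector problem is the dimension times the approximate degree, up to logarithmic factors in the cost and in the error. For instance, $f(x)=|x|$ has approximate degree $\Theta(1/\varepsilon)$, so its complexity is $\widetilde\Theta(n/\varepsilon)$ for $n^{-1/6}\lesssim\varepsilon\le1/\log^2n$. Part (ii) describes a threshold in the number of messages. When $D$ and $1/\varepsilon$ are polylogarithmic, the cost is nearly linear in $n$ with $2D$ messages. With $d/2-2$ messages it is nearly that of sending an entire matrix.

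The same product is needed even for one number, at the price of a larger gap between the two error parameters.

\begin{thm}[Lower bound for entries]\label{thm:entry}
Assume $\varepsilon\ge c_0/\sqrt n$. Let $d=\adeg_\eta(f)$, where $\eta=c_0D^4\varepsilon$. If $d\ge c_0\log n$, every protocol for the entry problem has cost $\Omega(nd/\log^2n)$.
\end{thm}

This is nearly tight for functions whose approximate degree depends only logarithmically on the error. Take $f(x)=\cos(tx)$ with $\log n\lesssim t\lesssim n^{1/8}$, and let $\varepsilon$ be a small constant times $t^{-4}$. Then $D=O(t)$ by \cite[Lemma 57]{GSLW}, and $d=\Omega(t)$ by counting sign changes. So an entry costs $\widetilde\Theta(nt)$ bits, against $O(t^5\log n)$ qubits. For polylogarithmic $t$ the separation is exponential, and the classical players can do essentially no better than to send a full state vector at every step. Table \ref{table} collects the bounds.

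\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
& Vector problem & Entry problem\\ \hline
Classical upper bound & $O(nD\log(D/\varepsilon))$ & $O(nD\log(D/\varepsilon))$\\ \hline
Classical lower bound & $\Omega(n\,\adeg_{24\varepsilon\log_2(2D)}(f)/\log^2n)$ & $\Omega(n\,\adeg_{c_0D^4\varepsilon}(f)/\log^2n)$\\ \hline
Quantum upper bound & not studied here & $O(D\varepsilon^{-1}\log n)$\\ \hline
\end{tabular}
\caption{Communication for Problem \ref{prob}. The lower bounds require the hypotheses of Theorems \ref{thm:vector}(i) and \ref{thm:entry}.}
\label{table}
\end{table}

\subsection{Main result on iterated rotations}

Both lower bounds come from a statement that does not involve $f$. Give Alice and Bob independent Haar random matrices $U,V\in O(n)$. Starting from a public, uniformly random unit vector $x_0$, define
\[
x_1=Ux_0,\qquad x_2=Vx_1,\qquad x_3=Ux_2,\qquad\ldots
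\]
We call the task of locating $x_T$ \emph{vector chasing}.

\begin{thm}[Vector chasing, a special case of Theorem \ref{thm:chase}]\label{thm:chase-intro}
Let $\Pi$ be the transcript of a deterministic protocol of cost $C$. Assume either that $T\ge c_1\log n$ and $C\le nT/(c_1\log^2n)$, or that the protocol has fewer than $T$ messages. Then there is a uniformly random unit vector $g$, independent of $(\Pi,x_0,\ldots,x_{T-1})$, with
\[
\E\|x_T-g\|^2\le c_1\frac{T^2(T+C/n)}{n}.
\]
\end{thm}

When the right side is small, $x_T$ looks almost uniform even to an observer who sees the transcript and all the earlier vectors.

\subsection{Implications for linear systems and streaming}

Solving $(P+Q)x=b$ for positive definite $P,Q$ is the same as minimising a sum of two strongly convex quadratics, the basic problem of distributed optimisation.

\begin{cor}[Linear systems]\label{cor:linear}
Let $c_0\le\kappa\le\sqrt n/c_0$. Alice and Bob hold symmetric $n\times n$ matrices $P$ and $Q$ with eigenvalues in $[1,\kappa]$, and must compute $(P+Q)^{-1}b$ to relative Euclidean error $1/100$ for a public vector $b$.
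\begin{enumerate}
\item[(i)] $O(\sqrt\kappa)$ messages and $O(n\sqrt\kappa\log\kappa)$ bits suffice.
\item[(ii)] If $\kappa\ge c_0\log^2n$, then $\Omega(n\sqrt\kappa/\log^2n)$ bits are necessary.
\item[(iii)] With at most $\sqrt\kappa/3$ messages, $\Omega(n^2/\kappa^{3/2})$ bits are necessary.
\end{enumerate}
\end{cor}

\begin{cor}[Streaming least squares]\label{cor:stream}
Let $c_0\le\kappa\le\sqrt n/c_0$. Suppose a randomised algorithm makes at most $\sqrt\kappa/6$ passes over the rows of $(X,y)$, where $X\in\R^{2n\times n}$. Suppose that, whenever $X^\top X$ has condition number at most $\kappa$, it finds the minimiser of $\|Xx-y\|$ to relative error $1/100$ with probability at least $2/3$. Then it uses $\Omega(n^2/\kappa^2)$ bits of memory.
\end{cor}

Hence, in these ranges, the $\sqrt\kappa$ iterations of accelerated methods cannot be avoided by any ingenious use of the local data.

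\subsection{Summary of the key ideas}

The clock construction of \cite{MS} does not by itself give a bound of order $nd$. A public clock with $d$ positions leaves $n/d$ dimensions at each position, so passing the state along the whole clock costs only $\widetilde O(n)$ bits. We keep the tridiagonal matrix but hide its basis. For suitable $A=A(U)$ and $B=B(V)$, the matrix $A+B$ maps $x_t$ to $(x_{t-1}+x_{t+1})/2$. The $x_t$ are nearly orthonormal, and each uses all $n$ dimensions. The role of the dual polynomial is played by a pair of singular vectors of a Hankel matrix of Chebyshev coefficients of $f$.

The difficulty is that $U$ and $V$ are reused. With $nK$ bits a player can describe a matrix on $K$ directions, and this knowledge might help at every later step. We cut the transcript into blocks of about $n/\log n$ bits, and show that each block lets the players advance only $O(\log n)$ steps.

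Suppose that a vector $g$ depends on Bob's matrix and looks uniform before a block. The block may reveal a direction along which $g$ is biased. We must show that the much longer earlier conversation says little about $U$ in that direction. To see this, we run the block against $n$ independent copies of Bob and keep a random selection of the runs. By a matrix Chernoff bound, the directions found in the selected runs are well spread out. The old knowledge of $U$ is therefore shared among many runs, while each run contributes only one block of new knowledge. A transportation inequality turns this into a contraction: the bias of $Ug$ is a fraction of the bias of $g$, plus a small additive term. After $O(\log n)$ steps only the additive term is left. To prevent errors from multiplying across blocks, we replace the current vector at each step by a nearby one that is exactly uniform.

For entries we chase two vectors towards each other and plant a correlation $\rho$ where they meet. Under a suitable conditioning the two endpoints are independent and close to uniform. Reverse hypercontractivity then shows that a small planted correlation barely changes the distribution of the transcript.

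\subsection{Related results}

For distributed convex optimisation, Tsitsiklis and Luo \cite{TL} proved a lower bound of order $n\log(1/\varepsilon)$ bits, and Alistarh and Korhonen \cite{AK} treated many machines. These bounds have no polynomial dependence on $\kappa$. Vempala, Wang and Woodruff \cite{VWW} proved bounds quadratic in $n$ for linear systems with no assumption on conditioning. The closest predecessor of Corollary \ref{cor:linear} is the work of Arjevani and Shamir \cite{AS}. They showed that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed under a structural assumption on how iterates are formed, and they treated unrestricted protocols with one round. Dagan, Kur and Shamir \cite{DKS} proved quadratic memory bounds for regression in one pass. We are not aware of an earlier bound of order $n\sqrt\kappa$ bits, or $\sqrt\kappa$ rounds, for unrestricted protocols.

When the matrix is accessed through matrix-vector products, lower bounds for adaptive randomised algorithms were proved by Braverman et al.\ \cite{BHSW} and Chewi et al.\ \cite{CDLLN}. Derezi\'nski, Epperly and Meyer \cite{DEM} proved lower bounds for linear systems in this model, and related the cost of spectral sums to polynomial inapproximability; see also \cite{CEMMU}. Those arguments use the special form of the oracle's answers, which arbitrary messages lack.

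In quantum communication, exponential separations based on high-dimensional geometry are due to Raz \cite{Raz} and to Klartag and Regev \cite{KR}. Their classical lower bounds are sublinear in the dimension. Montanaro and Shao \cite{MSreg} used QSVT in a communication setting, and our quantum protocol follows that approach.

Several ingredients have older sources. Tracking how far the players have advanced is the standard approach to pointer chasing \cite{NW}. Diluting advice over many copies of a task is familiar from lower bounds against non-uniform algorithms \cite{CGLQ}. Comparing correlated and independent Gaussians on product sets is the method of Chakrabarti and Regev \cite{CR} for Gap-Hamming-Distance. The link between Hankel matrices and best polynomial approximation underlies the Carath\'eodory--Fej\'er method \cite{GT}.

\subsection{Outline of the paper}

Section \ref{sec:prelim} collects probabilistic tools, relates approximate degree to Hankel matrices, and defines the hard instance. Section \ref{sec:chase} proves the vector chasing theorem. Section \ref{sec:upper} gives the protocols. Section \ref{sec:lower} derives Theorems \ref{thm:vector} and \ref{thm:entry} and the two corollaries.

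\section{Preliminaries}\label{sec:prelim}

We may assume that $n$ exceeds any given absolute constant. Logarithms and entropies are natural unless a base is shown.

\subsection{Wasserstein distance and entropy}

For laws $\mu,\nu$ on a Euclidean space, $W_2^2(\mu,\nu)$ is the least value of $\E\|X-Y\|^2$ over couplings of $X\sim\mu$ and $Y\sim\nu$. The distance $W_2$ is a metric, its square is convex, and optimal couplings can be chosen measurably in parameters \cite[Chapters 4--6]{Villani}. Let $\sigma$ be the uniform law on the unit sphere of $\R^n$. For a random unit vector $z$ and a random variable $\cH$, define
\[
\Delta(z\mid\cH):=\E\,W_2^2(\Law(z\mid\cH),\sigma)\le2.
\]
Equivalently, $\Delta(z\mid\cH)$ is the minimum of $\E\|z-g\|^2$ over $g\sim\sigma$ independent of $\cH$. A minimiser can be taken to be a function of $\cH$, $z$ and a fresh random variable. Minkowski's inequality gives, for each fixed $v$ with $\|v\|\le1$,
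\begin{equation}\label{eq:moment}
\E[\ip vz^2\mid\cH]^{1/2}\le n^{-1/2}+W_2(\Law(z\mid\cH),\sigma).
\end{equation}

\begin{lem}[Transportation inequality]\label{lem:T2}
Let $m\ge3$, and let $U\in O(m)$ have relative entropy $\Phi$ with respect to Haar measure. Then $U$ can be coupled with $\widetilde U\in O(m)$ so that $\E\|U-\widetilde U\|_F^2\le8\Phi/(m-2)$ and, for each fixed $v$, the vector $\widetilde Uv$ is uniform on the sphere of radius $\|v\|$.
\end{lem}

\begin{proof}
With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ \cite[Chapter 5]{Meckes}. The theorems of Bakry--\'Emery and Otto--Villani give $W_2^2(\mu,\mathrm{Haar})\le8\,\KL(\mu\|\mathrm{Haar})/(m-2)$ on $SO(m)$ \cite[Chapter 22]{Villani}. The other component of $O(m)$ is isometric to $SO(m)$. Condition on $\det U$ and apply the inequality within the component. By the chain rule the conditional relative entropy averages to at most $\Phi$. A uniform element of either component sends $v$ to a uniform point of its sphere.
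\end{proof}

\begin{lem}[Matrix Chernoff bound \cite{Tropp}]\label{lem:chernoff}
Let $\Gamma$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $1$, with $\|\E\Gamma\|\le1$. Then $\Pr[\|\Gamma\|\ge u]\le m(e/u)^u$ for $u\ge e$.
\end{lem}

Let $\gamma$ be the standard Gaussian law on $\R^n$. For $|\rho|<1$, let $K_\rho(x,\cdot)$ be the density of $N(\rho x,(1-\rho^2)I)$ with respect to $\gamma$. This kernel is symmetric, is invariant under a common orthogonal transformation of its arguments, and satisfies $\int K_\rho(x,u)K_{\rho'}(u,y)\,d\gamma(u)=K_{\rho\rho'}(x,y)$. Borell's reverse hypercontractive inequality \cite{Borell,MORSS} states that, for $F,G\ge0$,
\begin{equation}\label{eq:borell}
\iint F(x)K_\rho(x,y)G(y)\,d\gamma(x)\,d\gamma(y)\ge\|F\|_{L^{1-|\rho|}(\gamma)}\|G\|_{L^{1-|\rho|}(\gamma)}.
\end{equation}

\begin{lem}\label{lem:plant}
For $|\rho|\le1/8$ and laws $\mu,\nu$ on $\R^n$ with finite second moments,
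\[
\iint K_\rho\,d\mu\,d\nu\ge1-2|\rho|\left(W_2^2(\mu,\gamma)+W_2^2(\nu,\gamma)\right).
\]
\end{lem}

\begin{proof}
Let $F=\int K_{1/2}(x,\cdot)\,d\mu(x)$, and define $G$ from $\nu$ in the same way. The left side equals $\iint FK_{4\rho}G\,d\gamma\,d\gamma$. The relative entropy between $N(x/2,\frac34I)$ and $N(x'/2,\frac34I)$ is $\|x-x'\|^2/6$. Averaging over an optimal coupling of $\mu$ and $\gamma$, joint convexity gives $\int F\log F\,d\gamma\le W_2^2(\mu,\gamma)/6$. Put $r=4|\rho|\le1/2$. Jensen's inequality for the measure $F\,d\gamma$ gives $\int F^{1-r}d\gamma\ge\exp(-r\int F\log F\,d\gamma)$. Hence $\|F\|_{1-r}\ge\exp(-rW_2^2(\mu,\gamma)/3)$, and likewise for $G$. Now use (\ref{eq:borell}) and $e^{-u}\ge1-u$.
\end{proof}

\subsection{Approximate degree and Hankel matrices}

Write $F(\theta)=f(\cos\theta)$ and $\hat f_j=\frac1{2\pi}\int_0^{2\pi}F(\theta)e^{-ij\theta}d\theta$. These numbers are real, and $\hat f_{-j}=\hat f_j$. Define the $m\times m$ Hankel matrix
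\[
H_{k,m}(f):=(\hat f_{k+i+j})_{0\le i,j<m}.
\]

\begin{lem}\label{lem:hankel}
Let $\eta\ge4\varepsilon$ and $d=\adeg_\eta(f)\ge2$.
\begin{enumerate}
\item[(i)] There are $1\le m\le k$ with $d/2\le k\le2D$ and $\|H_{k,m}(f)\|\ge\eta/(6\log_2(2D))$.
\item[(ii)] There is $k$ with $d\le k\le2D$ and $|\hat f_k|\ge\eta/(8D)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S_m$ be the de la Vall\'ee Poussin operator. It multiplies the $j$th Fourier coefficient by $1$ for $|j|\le m$, by $2-|j|/m$ for $m<|j|<2m$, and by $0$ otherwise. It is twice one Fej\'er mean minus another, so its norm on continuous functions is at most $3$. It fixes trigonometric polynomials of degree at most $m$. Therefore
\begin{equation}\label{eq:vp}
\|F-S_mF\|_\infty\le4\cdot\varepsilon/2\le\eta/2\qquad(m\ge D).
\end{equation}
On the other hand, every even real trigonometric polynomial of degree below $d$ has distance more than $\eta$ from $F$.

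For (ii), remove from $S_DF$ all frequencies $|j|\ge d$. This must change it by more than $\eta/2$, so $2\sum_{d\le j<2D}|\hat f_j|>\eta/2$, and the claim follows.

For (i), put $m_0=\lfloor d/2\rfloor<D$. Then $S_{m_0}F$ has degree below $d$. At most $J=\log_2(2D)$ doublings take $m_0$ to a value at least $D$. By (\ref{eq:vp}), some $m$ with $m_0\le m<D$ has $\|S_{2m}F-S_mF\|_\infty\ge\eta/(2J)$. With $\Lambda(u)=\max(0,1-|u|)$, the multiplier of $S_{2m}-S_m$ at $j\ge0$ is
\[
\Lambda\Big(\frac{j-2m}m\Big)+\frac12\Lambda\Big(\frac{j-3m}m\Big).
\]
The negative frequencies contribute the complex conjugate. So for some $h\in\{2m,3m\}$ and some $\theta$,
\[
\Big|\sum_j\Lambda\Big(\frac{j-h}m\Big)\hat f_je^{ij\theta}\Big|\ge\frac\eta{6J}.
\]
Take $k=h-m+1$ and $u=m^{-1/2}(1,e^{i\theta},\ldots,e^{i(m-1)\theta})$. The left side equals $|u^\top H_{k,m}(f)u|$, which is at most $\|H_{k,m}(f)\|$. Finally, $m+1\le k\le2m+1$ gives the stated range.
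\end{proof}

\subsection{A tridiagonal matrix in a hidden basis}\label{sec:instance}

In the lower bounds we use matrices of size $2n$. This affects only constants, and odd sizes are handled by padding with zeros. Let $U,V\in O(n)$ be Haar random and $x_0\sim\sigma$, all independent. Put $O_t=U$ for odd $t$ and $O_t=V$ for even $t$, and define $x_t$ for all $t\in\mathbb Z$ by $x_t=O_tx_{t-1}$. The players' inputs are
\begin{equation}\label{eq:instance}
A=\frac12\begin{pmatrix}0&U^\top\\U&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},
\end{equation}
and we write $M=A+B$. Let $\bar x_t=(x_t,0)$ for even $t$ and $\bar x_t=(0,x_t)$ for odd $t$. Then
\begin{equation}\label{eq:tridiag}
M\bar x_t=\tfrac12(\bar x_{t-1}+\bar x_{t+1}).
\end{equation}

\begin{lem}\label{lem:gram}
For every continuous $f:[-1,1]\to[-1,1]$ and all integers $s,t$,
\[
\E\big|\ip{\bar x_s}{f(M)\bar x_t}-\hat f_{s-t}\big|^2\le c/n.
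\]
\end{lem}

\begin{proof}
The matrix $W=VU$ is Haar random. We have $\ip{\bar x_s}{\bar x_{s+2l}}=x_0^\top W^lx_0$, and vectors of opposite parity are orthogonal. For polynomial $f$, (\ref{eq:tridiag}) gives $f(M)\bar x_t=\sum_j\hat f_{j-t}\bar x_j$. Hence $\ip{\bar x_s}{f(M)\bar x_t}=x_0^\top h(W)x_0$, where
\[
h(e^{2i\theta})=\tfrac12e^{-i(s-t)\theta}\big(F(\theta)+(-1)^{s-t}F(\theta+\pi)\big).
\]
The identity extends to continuous $f$ by uniform approximation. Here $|h|\le1$, and the mean of $h$ on the circle is $\hat f_{s-t}$. Given $W$, the quadratic form has mean $\tr h(W)/n$ and variance at most $2/n$.

Given $\det W$, the spectrum of $W$ consists of at most two fixed eigenvalues and $N\ge n/2-1$ pairs $e^{\pm i\theta_j}$. The angles form a determinantal process on $[0,\pi]$ with a symmetric projection kernel. Its density is $N/\pi+\pi^{-1}\sum_\nu\pm\cos(\nu\theta)$, where $\nu$ runs over at most $N$ distinct positive integers \cite[Chapter 3]{Meckes}. The cosine sum has $L^2$ norm $O(\sqrt n)$, so $\E\tr h(W)=n\hat f_{s-t}+O(\sqrt n)$. For such a process, $\mathrm{Var}\sum_j\psi(\theta_j)\le N\|\psi\|_\infty^2$. Thus $\E|\tr h(W)/n-\hat f_{s-t}|^2=O(1/n)$.
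\end{proof}

\section{Vector chasing}\label{sec:chase}

The analysis uses an observer who can also query the matrices. A \emph{history} is the record of finitely many moves, each chosen as a function of the record so far. A move is one of the following:
\begin{itemize}
\item drawing a fresh random variable, independent of $U$, $V$ and the record;
\item a \emph{query}, which reveals $Uv$, $U^\top v$, $Vv$ or $V^\top v$ for a chosen $v$;
\item a \emph{bit}, which reveals a chosen Boolean function of $U$ alone or of $V$ alone.
\end{itemize}
The queries reveal $U$ on a subspace $S$, whose dimension is at most their number. The unrevealed part of $U$ is an isometry $S^\perp\to(US)^\perp$, which we identify with an element of $O(n-\dim S)$. Let $\Phi_U$ be the relative entropy, with respect to Haar measure, of its law given the history. Define $\Phi_V$ likewise.

\begin{lem}\label{lem:history}
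Given a history, $U$ and $V$ are independent. If the history contains at most $C$ bits, then $\E[\Phi_U+\Phi_V]\le C$.
\end{lem}

\begin{proof}
Each move involves at most one of the matrices, so conditional independence is preserved. Initially $\Phi_U=\Phi_V=0$, and a fresh random variable changes neither. Haar measure conditioned on the answer to a query is Haar measure on the remaining part. By the chain rule, a query therefore cannot increase the expected relative entropy. A bit increases it by the mutual information between the bit and the matrix, which is at most $\log2$.
\end{proof}

The next lemma is the core of the argument. Notice that the old information $\Phi$ is divided by $n$. Only the $\ell$ new bits are multiplied by the possibly much larger quantity $\lambda_\pi$. We write $\sigma_r$ for the uniform law on the sphere of radius $r$ in $\R^m$.

\begin{lem}\label{lem:core}
Let $n/2\le m\le n$, and let $U\in O(m)$ have relative entropy $\Phi$ with respect to Haar measure. Let $Y$ be independent of $U$, and let $g=g(Y)\in\R^m$ satisfy $\|g\|\le1$ and $\E gg^\top\preceq I/n$. Let $\pi$ be the transcript of a deterministic protocol of cost $\ell$ on inputs $U$ and $Y$. For each transcript $\tau$ of positive probability, set
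\[
\Sigma_\tau=\E[gg^\top\mid\pi=\tau],\qquad\lambda_\tau=\|\Sigma_\tau\|,
\]
\[
w_\tau=\int W_2^2\big(\Law(Uv\mid\pi=\tau),\sigma_{\|v\|}\big)\Pr[g\in dv\mid\pi=\tau].
\]
Then
\[
\E w_\pi\le\frac{c\log n}n\Big(1+\frac\Phi n+\ell\,\E\lambda_\pi\Big).
\]
If $\ell=0$, then also $\E w_\pi\le c\Phi/n^2$.
\end{lem}

\begin{proof}
For $\ell=0$, take the coupling of Lemma \ref{lem:T2}, independently of $g$. Then $w_\pi\le\E\|(U-\widetilde U)g\|^2\le\E\|U-\widetilde U\|_F^2/n\le c\Phi/n^2$.

In general, let $Y_1,\ldots,Y_n$ be independent copies of $Y$, independent of $U$. Let $\pi_i$ be the transcript on $(U,Y_i)$. Independently mark each $i$ with probability $\lambda_{\pi_i}\le1$. Let $Z_i=\pi_i$ if $i$ is marked and $Z_i=\bot$ otherwise. Put $Z=(Z_1,\ldots,Z_n)$ and
\[
\Gamma=\sum_{i\text{ marked}}\Sigma_{\pi_i}/\lambda_{\pi_i}.
\]

\emph{The norm of $\Gamma$.} The inputs leading to a given transcript form a rectangle. So $U$ and $Y$ are independent given $\pi$, and $\Sigma_\pi=\E[gg^\top\mid U,\pi]$. It follows that $\E[\Sigma_\pi\mid U]=\E gg^\top\preceq I/n$, and hence $\E[\Gamma\mid U]\preceq I$. Given $U$, the $n$ contributions to $\Gamma$ are independent and have norm at most $1$. By Lemma \ref{lem:chernoff},
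\begin{equation}\label{eq:gamma}
\Pr[\|\Gamma\|\ge10\log n]\le n^{-9}.
\end{equation}

\emph{The information in $Z$.} Each $Z_i$ has entropy at most $1+\ell\,\E\lambda_\pi$. So the expected relative entropy of $\Law(U\mid Z)$ is $\Phi+I(U;Z)\le\Phi+n+n\ell\,\E\lambda_\pi$. Apply Lemma \ref{lem:T2} for each value of $Z$. This gives $\widetilde U$ such that $\Law(\widetilde Uv\mid Z)=\sigma_{\|v\|}$ for every $v$, and
\begin{equation}\label{eq:frob}
\E\|U-\widetilde U\|_F^2\le c\Big(1+\frac\Phi n+\ell\,\E\lambda_\pi\Big).
\end{equation}

\emph{Comparison.} If $\lambda_\tau=0$ then $w_\tau=0$. Otherwise $\Law(U\mid Z_i=\tau)=\Law(U\mid\pi=\tau)$, because marking depends only on $\pi_i$. Given $Z_i=\tau$, the pair $(Uv,\widetilde Uv)$ is thus a coupling of the two laws in the definition of $w_\tau$. Integrating over $v$ gives
\[
w_\tau\le\E\big[\tr\big((U-\widetilde U)\Sigma_\tau(U-\widetilde U)^\top\big)\,\big|\,Z_i=\tau\big].
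\]
Multiply by $\Pr[\pi=\tau]=\Pr[Z_i=\tau]/\lambda_\tau$, and sum over $\tau$ and $i$:
\[
n\,\E w_\pi\le\E\tr\big((U-\widetilde U)\Gamma(U-\widetilde U)^\top\big)\le\E\big[\|\Gamma\|\,\|U-\widetilde U\|_F^2\big].
\]
Since $\|\Gamma\|\le n$ and $\|U-\widetilde U\|_F^2\le4n$ always hold, (\ref{eq:gamma}) and (\ref{eq:frob}) complete the proof.
\end{proof}

We now allow for the queries. The next statement also holds with $U$ and $V$ exchanged.

\begin{lem}\label{lem:step}
Let $\cH$ be a history with at most $C$ bits and at most $r\le n/2$ queries, and let $\omega$ be a fresh random variable. Let $g$ be a function of $(\cH,V,\omega)$ with $\Law(g\mid\cH)=\sigma$. Let $\pi$ be the transcript of a deterministic protocol of cost $\ell$ on $(U,V)$, where the protocol is determined by $\cH$. Let $\cH'$ consist of $\cH$, $\pi$, $g$ and any further functions of $(\cH,V,\omega)$. Then
\[
\Delta(Ug\mid\cH')\le\frac{8r}n+\frac{c\log n}n\Big(1+\frac Cn+\ell\,\E\big\|\E[gg^\top\mid\cH,\pi]\big\|\Big).
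\]
If $\ell=0$, then also $\Delta(Ug\mid\cH')\le8r/n+cC/n^2$.
\end{lem}

\begin{proof}
Condition on $\cH$. Let $P$ project onto the subspace $S$ on which $U$ has been revealed, and let $g'=(I-P)g$. Let $\nu_g$ be the law of $UPg+\|g'\|u'$, where $g$ is fixed and $u'$ is a uniform unit vector in $(US)^\perp$.

By Lemma \ref{lem:history}, $U$ is independent of $Y=(V,\omega)$, and remains so given $\pi$. Hence $\Law(U\mid\cH')=\Law(U\mid\cH,\pi)$. Apply Lemma \ref{lem:core} to the unrevealed part of $U$ and the vector $g'$. The quantity $\E w_\pi$ of that lemma is exactly the expectation of $W_2^2(\Law(Ug\mid\cH'),\nu_g)$. Projecting $g$ does not increase the norm of its second moment matrix, and $\Phi_U$ averages to at most $C$.

It remains to compare $\nu_g$ with $\sigma$. Write $u\sim\sigma$ as $u_1+u_2$ with $u_1\in US$ and $u_2\perp US$, and take $u'=u_2/\|u_2\|$. Then $\E_u\|UPg-u_1\|^2\le\|Pg\|^2+r/n$, and
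\[
(\|g'\|-\|u_2\|)^2\le\big|\|g'\|^2-\|u_2\|^2\big|\le\|Pg\|^2+\|u_1\|^2.
\]
As $\E\|Pg\|^2\le r/n$, we get $\E W_2^2(\nu_g,\sigma)\le4r/n$. The triangle inequality and $(a+a')^2\le2a^2+2a'^2$ give both claims.
\end{proof}

The applications need a form of Theorem \ref{thm:chase-intro} in which the players receive some extra information for free.

\begin{thm}\label{thm:chase}
Let $0\le s<T$. Let $\cR$ be a history with no bits and at most $T$ queries, and let $x_0\sim\sigma$ be independent of $(U,V,\cR)$. The players see $\cR,x_0,\ldots,x_s$, and then run a deterministic protocol of cost $C$ with transcript $\Pi$. Assume that either
\begin{enumerate}
\item[(a)] $T-s\ge c_1\log n$ and $C\le n(T-s)/(c_1\log^2n)$, or
\item[(b)] the protocol has at most $T-s-1$ messages.
\end{enumerate}
Then
\[
\Delta(x_T\mid\cR,\Pi,x_0,\ldots,x_{T-1})\le c_1\frac{T^2(T+C/n)}n.
\]
\end{thm}

\begin{proof}
We may assume $T\le n/6$, since otherwise the bound exceeds $2$. In each case we will choose increasing prefixes $\Pi_0,\ldots,\Pi_T$ of the transcript, with $\Pi_t$ empty for $t\le s$ and $\Pi_T=\Pi$.

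\emph{An auxiliary sequence.} Put $\cH_0=\cR$, $g_0=x_0$ and $\cF_0=(\cR,x_0)$. For $t=1,\ldots,T$, define
\[
\cH_t=(\cF_{t-1},\Pi_t),\qquad z_t=O_tg_{t-1},\qquad a_t=\Delta(z_t\mid\cH_t).
\]
Using a fresh random variable $\omega_t$, choose $g_t$ as a function of $(\cH_t,z_t,\omega_t)$ with
\[
\Law(g_t\mid\cH_t)=\sigma,\qquad\E\|z_t-g_t\|^2=a_t.
\]
Then set $\cF_t=(\cF_{t-1},x_t,z_t,\omega_t)$. Both $\cH_t$ and $(\cF_t,\Pi_t)$ are histories with at most $3T$ queries and $C$ bits. Since $\|x_t-z_t\|=\|x_{t-1}-g_{t-1}\|$, Minkowski's inequality gives
\[
\big(\E\|x_T-g_T\|^2\big)^{1/2}\le\sum_{t=1}^T\sqrt{a_t}.
\]
The vector $g_T$ is uniform and independent of $\cH_T$, which contains $\cR,\Pi,x_0,\ldots,x_{T-1}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
a_t\le c(T+C/n)/n\qquad(1\le t\le T).
\end{equation}

For $t\ge1$, the variables $x_t,z_t,g_t$ are functions of $(\cH_t,O_t,\omega_t)$. For $t=0$, the vector $g_0$ is itself fresh. So Lemma \ref{lem:step} applies to $\cH_t$, $g_t$ and the matrix $O_{t+1}$. With $\ell=0$ it gives
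\begin{equation}\label{eq:silent}
\Delta(z_{t+1}\mid\cF_t,\Pi_t)\le c(T+C/n)/n.
\end{equation}

\emph{Case (b).} After adding empty messages at the beginning and end if necessary, there are exactly $T-s$ messages, and the $i$th is sent by the player who does not hold $O_{s+i}$. Let $\Pi_{s+i}$ consist of the first $i$ messages. Given $(\cF_t,\Pi_t)$, the vector $z_{t+1}$ is a function of $O_{t+1}$, while $\Pi_{t+1}$ is a function of the other matrix. They are independent by Lemma \ref{lem:history}. Thus $a_{t+1}$ equals the left side of (\ref{eq:silent}), which proves (\ref{eq:goal}).

\emph{Case (a).} Let $c_*\ge1$ be the constant in Lemma \ref{lem:step}, and set
\[
\ell=\Big\lfloor\frac n{12c_*\log n}\Big\rfloor,\qquad L=\lceil\log_2n\rceil,\qquad
\varphi=\frac{24T}n+\frac{c_*\log n}n\Big(1+\frac Cn\Big).
\]
By (a) we have $1/n\le\varphi\le cT/n$. Cut the transcript into blocks of $\ell$ bits, treating blocks after its end as empty. For $c_1$ large, at most $(T-s-1)/L$ blocks are nonempty. Let $t_j=s+1+jL$ for $j\ge0$, and let $\Pi_t$ consist of the first $j$ blocks when $t_j\le t<t_{j+1}$. Then $\Pi_T=\Pi$.

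We show by induction that $a_t\le4\varphi$. If $t$ is not one of $t_1,t_2,\ldots$, then $\Pi_t=\Pi_{t-1}$, and Lemma \ref{lem:step} with no new bits gives $a_t\le\varphi$. Now consider $t_{j+1}\le T$. Let $\pi$ be block $j+1$, and define
\[
a'_t=\Delta(z_t\mid\cF_{t-1},\Pi_{t_j},\pi)\qquad(t_j\le t\le t_{j+1}).
\]
Then $a'_{t_j}\le2$ and $a'_{t_{j+1}}=a_{t_{j+1}}$. For $t_j\le t<t_{j+1}$, the conditioning in $a'_t$ is $(\cH_t,\pi)$. Writing $g_t=z_t+(g_t-z_t)$ and using (\ref{eq:moment}), we obtain
\[
\E\big\|\E[g_tg_t^\top\mid\cH_t,\pi]\big\|\le3\Big(\frac1n+a'_t+a_t\Big).
\]
Lemma \ref{lem:step}, the choice of $\ell$ and the induction hypothesis now give
\[
a'_{t+1}\le\varphi+\frac14\Big(\frac1n+a'_t+a_t\Big)\le\frac94\varphi+\frac14a'_t.
\]
After $L$ steps, $a_{t_{j+1}}\le3\varphi+2\cdot4^{-L}\le4\varphi$. This closes the induction and proves (\ref{eq:goal}).
\end{proof}

\section{Protocols for matrix functions}\label{sec:upper}

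The protocols in this section use standard methods. We include them to account for rounding.

\begin{lem}\label{lem:cheb}
Let $p$ be a real polynomial of degree $k\ge1$ with $|p|\le2$ on $[-1,1]$, and let $\delta\in(0,1/2]$. The players can compute $p(A+B)b$ to error $\delta$ with $2k$ messages and $O(nk\log(k/\delta))$ bits.
\end{lem}

\begin{proof}
Let $M=A+B$ and $\delta'=\delta/(16k^3)$. The players run the Chebyshev recurrence $v_0=b$, $v_1=Mv_0$, $v_{j+1}=2Mv_j-v_{j-1}$. At each step they exchange $Av_j$ and $Bv_j$, rounded to a $\delta'$-net of the unit ball of size at most $(3/\delta')^n$. A step introduces an error of norm at most $4\delta'$. After $i$ further steps this error has been multiplied by the degree-$i$ Chebyshev polynomial of the second kind in $M$, whose norm is at most $i+1$. So the error in $v_j$ is at most $4j^2\delta'\le1$. Inductively $\|v_j\|\le2$, and the vectors to be rounded do lie in the unit ball. The Chebyshev coefficients of $p$ are at most $4$ in absolute value, so the final error is at most $16k^3\delta'=\delta$.
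\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $p$ have degree $D$ and approximate $f$ within $\varepsilon/2$. Lemma \ref{lem:cheb} with $\delta=\varepsilon/2$ solves the vector problem. Taking $b$ to be the $j$th basis vector solves the entry problem.

For the quantum protocol, Alice and Bob locally implement unitary dilations of $2A$ and $2B$. An equal linear combination of the two is a block-encoding of $A+B$, and each use of it requires sending $O(\log n)$ qubits back and forth. By \cite[Theorem 56]{GSLW}, $O(D)$ uses give a block-encoding of $p(A+B)/4$. A Hadamard test with amplitude estimation finds its $(i,j)$ entry within $\varepsilon/8$ after $O(1/\varepsilon)$ uses.
\end{proof}

\section{Lower bounds analysis}\label{sec:lower}

We use the inputs (\ref{eq:instance}). Once an input distribution is specified, we fix the protocol's random bits by averaging, so that it becomes deterministic.

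\subsection{The vector problem}

\begin{prop}\label{prop:vector}
Let $1\le m\le k$, with $\|H_{k,m}(f)\|\ge4\varepsilon$ and $k^4\le\varepsilon^2n/c_2$. Let $C$ be the cost of a protocol for the vector problem.
\begin{enumerate}
\item[(i)] If $k\ge c_2\log n$, then $C=\Omega(nk/\log^2n)$.
\item[(ii)] If the protocol has at most $k-2$ messages, then $C=\Omega(\varepsilon^2n^2/k^3)$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose unit vectors $\alpha,\beta\in\R^m$ with $\alpha^\top H_{k,m}(f)\beta\ge4\varepsilon$. Put $s=m-1$ and
\[
u=\sum_{j=0}^{m-1}\beta_j\bar x_{s-j},\qquad w=\sum_{i=0}^{m-1}\alpha_i\bar x_{s+k+i}.
\]
Apply Lemma \ref{lem:gram} to $f$ and to the constant function $1$. Each of
\[
|\ip w{f(M)u}-\alpha^\top H_{k,m}(f)\beta|,\qquad\big|\|u\|^2-1\big|,\qquad\big|\|w\|^2-1\big|
\]
has expectation at most $cm/\sqrt n\le c\varepsilon/\sqrt{c_2}$. By Markov's inequality, with probability at least $0.9$ we have $\ip w{f(M)u}\ge3\varepsilon$ and $\|u\|,\|w\|\in[0.9,1.1]$.

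Show $x_0,\ldots,x_s$ to the players, and run the protocol with $b=u/\|u\|$, or with any unit vector if $u=0$. We may assume that Bob's output $v$ has $\|v\|\le1$, because projection onto the unit ball does not increase the error. With probability at least $2/3-0.1>1/2$,
\[
\ip wv\ge\frac{3\varepsilon}{1.1}-1.1\varepsilon\ge\varepsilon.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
\sum_{t=s+k}^{s+k+m-1}\E\ip v{\bar x_t}^2\ge\E\ip vw^2\ge\varepsilon^2/2.
\end{equation}

Suppose that (a) or (b) of Theorem \ref{thm:chase} holds for every $T$ with $s+k-1\le T\le3k$. If such a $T$ is odd, then $x_T=Ux_{T-1}$ is independent of $V$ given $(\Pi,x_0,\ldots,x_{T-1})$. So for any vector $v'$ in the unit ball of $\R^n$ that Bob can compute, (\ref{eq:moment}) and Theorem \ref{thm:chase} give
\[
\E\ip{v'}{x_T}^2\le ck^2(k+C/n)/n.
\]
This bounds the terms of (\ref{eq:corr}) with odd $t$. It also bounds those with even $t$, because $\ip{v'}{x_t}=\ip{V^\top v'}{x_{t-1}}$ and Bob can compute $V^\top v'$. Hence $\varepsilon^2n\le ck^3(k+C/n)$. Since $k^4\le\varepsilon^2n/c_2$, we conclude that
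\begin{equation}\label{eq:big}
C\ge\frac{\varepsilon^2n^2}{2ck^3}.
\end{equation}

Under the assumption of (ii), condition (b) holds, and (\ref{eq:big}) is the claim. For (i), suppose $C\le n(k-1)/(c_1\log^2n)$. Then (a) holds, and (\ref{eq:big}) gives $C\ge c_2nk/(2c)\ge nk$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
Both parts are vacuous unless $d\ge2$. Lemma \ref{lem:hankel}(i) gives $m\le k$ with $d/2\le k\le2D$ and $\|H_{k,m}(f)\|\ge4\varepsilon$. Now apply Proposition \ref{prop:vector}.
\end{proof}

\subsection{Linear systems and streaming}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
We may take $\|b\|=1$. Put
\[
a=\frac{\kappa+1}{\kappa-1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad f(x)=\frac{a-1}{a-x}.
\]
The function $f$ maps $[-1,1]$ onto $[1/\kappa,1]$. The substitution $P=(aI-2A)/(a-1)$, $Q=(aI-2B)/(a-1)$ is a bijection between the inputs of Problem \ref{prob} and those of the corollary. Under it, $(P+Q)^{-1}b=\frac12f(A+B)b$.

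For (i), let $\mathsf T_k$ be the Chebyshev polynomial of the first kind, so that $\mathsf T_k(a)\ge q^{-k}/2$. For a suitable $k=O(\sqrt\kappa)$, the polynomial $p(x)=f(x)(1-\mathsf T_k(x)/\mathsf T_k(a))$ has $|p/f-1|\le1/200$ on $[-1,1]$. Apply Lemma \ref{lem:cheb} with $\delta=1/(200\kappa)$.

For the lower bounds, note that a solution with relative error $1/100$ solves the vector problem with $\varepsilon=1/100$. The expansion of the Poisson kernel gives $\hat f_j=\kappa^{-1/2}q^{|j|}$. For $k=\lfloor\sqrt\kappa/2\rfloor$, the matrix $H_{k,k}(f)$ has rank one, and as $\kappa\to\infty$,
\[
\|H_{k,k}(f)\|=\frac{q^k(1-q^{2k})}{\sqrt\kappa\,(1-q^2)}\longrightarrow\frac{1-e^{-2}}{4e}>0.079.
\]
So this norm exceeds $4\varepsilon$ for $\kappa\ge c_0$. Also $k^4\le\kappa^2\le n/c_0^2$. Parts (ii) and (iii) follow from Proposition \ref{prop:vector}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stream}]
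Given $P,Q,b$, let
\[
X=\begin{pmatrix}P^{1/2}\\Q^{1/2}\end{pmatrix},\qquad y=\begin{pmatrix}P^{-1/2}b\\0\end{pmatrix}.
\]
Then $X^\top X=P+Q$ has condition number at most $\kappa$, and the minimiser is $(P+Q)^{-1}b$. Alice knows the first $n$ rows and Bob knows the rest. They can simulate an algorithm with $p$ passes and $S$ bits of memory using $2p-1\le\sqrt\kappa/3$ messages of $S$ bits each. Corollary \ref{cor:linear}(iii) gives $\sqrt\kappa\,S=\Omega(n^2/\kappa^{3/2})$.
\end{proof}

\subsection{The entry problem}

\begin{prop}\label{prop:entry}
Suppose that $\varepsilon\ge c_2/\sqrt n$, $k\ge c_2\log n$ and $|\hat f_k|\ge c_2k^3\varepsilon$. Then every protocol for the entry problem has cost $\Omega(nk/\log^2n)$.
\end{prop}

\begin{proof}
Replacing $f$ by $-f$ if necessary, assume $\hat f_k>0$. Put $\rho=4\varepsilon/\hat f_k\le4/(c_2k^3)$. Let $\xi,\zeta'\sim\gamma$ be independent of each other and of $U,V$, and let $x_0=\xi/\|\xi\|$. Define three distributions $\mathbb P_0,\mathbb P_+,\mathbb P_-$ on $(U,V,\xi,\zeta)$ by
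\[
\mathbb P_0:\ \zeta=\zeta',\qquad\qquad\mathbb P_\pm:\ \zeta=\pm\rho\|\xi\|x_k+\sqrt{1-\rho^2}\,\zeta'.
\]
In each case $\zeta\sim\gamma$. The players see $x_0$ and $y_0=\zeta/\|\zeta\|$. Let $\bar y\in\R^{2n}$ be $y_0$ placed in the same half as $\bar x_k$.

\emph{A protocol for entries distinguishes $\mathbb P_+$ from $\mathbb P_-$.} Under $\mathbb P_\pm$,
\[
\|\zeta\|\ip{\bar y}{f(M)\bar x_0}=\pm\rho\|\xi\|\ip{\bar x_k}{f(M)\bar x_0}+G,
\]
where, given $(U,V,\xi)$, the variable $G$ is a centred Gaussian of variance at most $1$. With probability at least $0.99$, the norms $\|\xi\|,\|\zeta\|$ lie in $[0.9\sqrt n,1.1\sqrt n]$, we have $|G|\le3$, and the error in Lemma \ref{lem:gram} is at most $c/\sqrt n$. On this event
\[
\pm\ip{\bar y}{f(M)\bar x_0}\ge3\varepsilon-c/\sqrt n>2\varepsilon.
\]
The players pass to a public orthonormal basis whose first vector is $\bar x_0$ and whose first two vectors span a space containing $\bar y$. Estimating two entries within $\varepsilon$ then determines $\ip{\bar y}{f(M)\bar x_0}$ within $\sqrt2\varepsilon$. They repeat a constant number of times, Bob takes medians, and he announces the sign. After fixing the random bits, we have a deterministic protocol whose cost $C$ is within a constant factor of the original, and an event $\mathcal E$ determined by its transcript $\Pi$, such that
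\begin{equation}\label{eq:distinguish}
\mathbb P_+(\mathcal E)-\mathbb P_-(\mathcal E)\ge0.9.
\end{equation}

\emph{A short transcript cannot distinguish them.} Let $T=\lceil k/2\rceil$ and $T'=\lfloor k/2\rfloor$. Suppose, for a contradiction, that $C\le nT'/(c_1\log^2n)$. Define the backward sequence $y_i=O_{k-i+1}^\top y_{i-1}$, and set
\[
X=\|\xi\|x_T,\qquad Y=\|\zeta\|y_{T'},\qquad
\cG=(\xi,\zeta,x_1,\ldots,x_{T-1},y_1,\ldots,y_{T'-1},\Pi).
\]
The matrix $O_k\cdots O_{T+1}$ sends $X$ to $\|\xi\|x_k$ and $Y$ to $\zeta$. Therefore
\[
\frac{d\mathbb P_\pm}{d\mathbb P_0}=K_{\pm\rho}(\|\xi\|x_k,\zeta)=K_{\pm\rho}(X,Y).
\]

From now on we work under $\mathbb P_0$, where $\cG$ is a history. Given $\cG$, the vector $X$ is a function of $O_T$ and $Y$ is a function of $O_{T+1}$. By Lemma \ref{lem:history} they are conditionally independent. Call their conditional laws $\mu$ and $\nu$.

Apply Theorem \ref{thm:chase}(a) with $s=0$ and $\cR=(\|\xi\|,\zeta,y_1,\ldots,y_{T'-1})$. It gives $\Delta(x_T\mid\cG)\le ck^3/n$. The backward sequence also alternates between two independent Haar matrices, namely $U^\top$ and $V^\top$. So the same theorem, with $\cR=(\|\zeta\|,\xi,x_1,\ldots,x_{T-1})$, gives $\Delta(y_{T'}\mid\cG)\le ck^3/n$.

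The norm $\|\xi\|$ is independent of $(U,V,x_0,\zeta,\Pi)$. It has second moment $n$ and variance at most $1$. By coupling the directions, the uniform law on the sphere of radius $\|\xi\|$ has expected squared distance at most $2$ from $\gamma$. Hence
\[
\E W_2^2(\mu,\gamma)\le2n\,\Delta(x_T\mid\cG)+4\le ck^3,
\]
and the same bound holds for $\nu$. For any event $\mathcal E'$ determined by $\Pi$, Lemma \ref{lem:plant} now yields
\[
\mathbb P_\pm(\mathcal E')=\E\Big[\mathbf 1_{\mathcal E'}\iint K_{\pm\rho}\,d\mu\,d\nu\Big]
\ge\mathbb P_0(\mathcal E')-c\rho k^3\ge\mathbb P_0(\mathcal E')-0.1,
\]
provided $c_2$ is large. Applying this to $\mathcal E$ and to its complement gives $\mathbb P_+(\mathcal E)-\mathbb P_-(\mathcal E)\le0.2$. This contradicts (\ref{eq:distinguish}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entry}]
Lemma \ref{lem:hankel}(ii) gives $k$ with $d\le k\le2D$ and
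\[
|\hat f_k|\ge c_0D^3\varepsilon/8\ge c_0k^3\varepsilon/64.
\]
For $c_0$ large enough, Proposition \ref{prop:entry} applies.
\end{proof}

\section{Summary and future work}

For degrees between roughly $\log n$ and $(\varepsilon^2n)^{1/4}$, we showed that applying a continuous function of $A+B$ to a vector costs the dimension times the approximate degree, up to logarithmic factors in the cost and in the error. We also showed that substantially fewer messages force much larger communication, and that a single entry is as hard as the whole vector after a polynomial change in the error. Several questions remain.

The first is the range of degrees. Our coupling loses a factor $T^2$ when it sums the errors of $T$ steps, and the reduction for vectors loses another factor $T$. Does the bound $\widetilde\Omega(nd)$ persist up to $d\approx n$? A positive answer would show that linear systems of condition number $n^2$ already need $\widetilde\Omega(n^2)$ bits.

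The second is the entry problem at constant error, about which Theorem \ref{thm:entry} says nothing. Our argument hides a correlation only of order $k^{-3}$. Hiding a constant correlation seems to require finer control than closeness in Wasserstein distance.

The third concerns quantum protocols, for which we have proved no lower bound. Do qubits help when the output is a classical description of the whole vector? Lemma \ref{lem:core} reruns a protocol from a fixed classical transcript, and it is unclear what should replace this step.

\end{document}
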